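\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{alg}{Algorithm}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short convergence proof for two predictor-corrector schemes for absolute value equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Luo and Chen (arXiv:2405.16201) gave norm conditions under which the absolute value equation (AVE) $Ax-|x|=b$, with $A$ nonsingular, is uniquely solvable and two predictor-corrector schemes of Ali and Pan converge to its solution. We give a short, self-contained proof of both theorems. Each scheme is exactly a one-step iteration $x\mapsto x-P(Ax-|x|-b)$, and its norm condition implies $\|I-PA\|+\|P\|<1$, so the iteration is a contraction. The same reduction shows that some of the original hypotheses can be dropped and that each norm condition implies the classical condition $\|A^{-1}\|<1$.
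\end{abstract}

\noindent\textbf{Keywords.} Absolute value equations; unique solvability; predictor-corrector scheme; contraction; Picard iteration

\section{Introduction}

Given $A\in\mathbb{R}^{n\times n}$ and $b\in\mathbb{R}^n$, the absolute value equation (AVE) asks for $x\in\mathbb{R}^n$ with
\begin{equation}\label{eq:ave}
Ax-|x|=b,
\end{equation}
the absolute value being taken entry by entry. Much of the interest in it comes from its connection with the linear complementarity problem \cite{mame2006}. The basic theoretical result, due to Mangasarian and Meyer \cite{mame2006}, is that $\|A^{-1}\|<1$ guarantees exactly one solution for every $b$. A basic numerical method is the Picard iteration $x^{(k+1)}=A^{-1}(|x^{(k)}|+b)$; see \cite{rohf2014}.

Ali and Pan \cite{alpa2023} designed two methods from a splitting of $A$. Write $A=D_A-L_A-U_A$ with $D_A$ diagonal, $L_A$ strictly lower triangular and $U_A$ strictly upper triangular, and put
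\[
N_A=D_A-U_A+U_A^\top,\qquad M_A=L_A+U_A^\top,\qquad\text{so that}\quad A=N_A-M_A.
\]
In the form in which they were implemented, both methods correct a Picard step, using a parameter $\lambda>0$ and a positive diagonal matrix $E$. They are Algorithms 3 and 4 of \cite{lilc2024}.

\begin{alg}\label{alg:1}
For nonsingular $A$, choose $x^{(0)}\in\mathbb{R}^n$ and set, for $k\ge0$,
\begin{equation}\label{eq:alg1}
\begin{cases}
y^{(k+1)}=A^{-1}(|x^{(k)}|+b),\\
x^{(k+1)}=x^{(k)}-\lambda E\,[-M_Ay^{(k+1)}+N_Ax^{(k)}-(|x^{(k)}|+b)].
\end{cases}
\end{equation}
\end{alg}

\begin{alg}\label{alg:2}
For nonsingular $A$ and $D_A$, choose $x^{(0)}\in\mathbb{R}^n$ and set, for $k\ge0$,
\begin{equation}\label{eq:alg2}
\begin{cases}
y^{(k+1)}=A^{-1}(|x^{(k)}|+b),\\
x^{(k+1)}=x^{(k)}-\lambda E\,[Ax^{(k)}-|x^{(k)}|-b]-D_A^{-1}M_A(x^{(k)}-y^{(k+1)}).
\end{cases}
\end{equation}
\end{alg}

Liu, Luo and Chen \cite{lilc2024} analyzed these schemes in terms of the numbers
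\begin{align}
g_1&=\lambda\|E\|+\|I-\lambda EN_A\|+\lambda\|A^{-1}\|\,\|EM_A\|,\label{eq:g1}\\
g_2&=\lambda\|E\|+\|I-\lambda EA-D_A^{-1}M_A\|+\|A^{-1}\|\,\|D_A^{-1}M_A\|.\label{eq:g2}
\end{align}
Their main result \cite[Theorem 3.1]{lilc2024} states that if $A$ and $N_A$ are nonsingular and $g_1<1$, then AVE~\eqref{eq:ave} has a unique solution $x^*$ for every $b$, and the pairs $(x^{(k)},y^{(k)})$ of Algorithm~\ref{alg:1} tend to $(x^*,A^{-1}(|x^*|+b))$. Its companion \cite[Theorem 3.2]{lilc2024}, whose similar proof is omitted there, says the same of Algorithm~\ref{alg:2} if $g_2<1$ and $A$, $N_A$ and $D_A^{-1}M_A+\lambda EA$ are nonsingular.

The proof in \cite{lilc2024}, which is the only earlier one we know, treats the iteration as a coupled system. It bounds the successive differences of both sequences by means of a $2\times2$ matrix, sums the Neumann series of that matrix, and locates its eigenvalues by a root criterion for quadratics. Uniqueness is then proved by a separate chain of estimates. The same technique is applied to other methods in \cite{llch2024}.

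We observe that the coupling can be removed before any norm is taken. The difference $x^{(k)}-y^{(k+1)}$ is $A^{-1}$ times the residual of $x^{(k)}$, so each corrector merely subtracts a fixed matrix $P$ times that residual. One Lipschitz estimate then gives existence, uniqueness and convergence for both schemes.

The contraction argument for such iterations is classical \cite{bana1922,orrh1970}. The closest use of it that we know for AVE~\eqref{eq:ave} is by Chen, Yu and Han \cite[Section 3]{chyh2021}, who take $P$ to be a scalar multiple of $I$ or of $A^{-1}$. Lemma~\ref{lem} below is their argument with a general matrix $P$. Our contribution is the reduction of Algorithms~\ref{alg:1} and~\ref{alg:2}, together with their convergence conditions, to this form.

Section~\ref{sec:pre} proves the one lemma we need, and Section~\ref{sec:conv} proves the two convergence theorems. Section~\ref{sec:opt}, which those proofs do not use, discusses the choice of parameters. Section~\ref{sec:concl} concludes.

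\medskip
\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, and $I$ for the identity matrix. For $x\in\mathbb{R}^n$ and $P\in\mathbb{R}^{n\times n}$, let
\[
r(x)=Ax-|x|-b,\qquad q(P)=\|I-PA\|+\|P\|.
\]

\section{Preliminaries}\label{sec:pre}

The second paragraph of the next proof is Banach's standard argument. We include it so that nothing rests on a citation.

\begin{lemma}\label{lem}
If $q=q(P)<1$, then AVE~\eqref{eq:ave} has exactly one solution $x^*$, and for every $x^{(0)}$ the iteration
\begin{equation}\label{eq:P}
x^{(k+1)}=x^{(k)}-P\,r(x^{(k)})
\end{equation}
satisfies $\|x^{(k)}-x^*\|\le q^k\|x^{(0)}-x^*\|$.
\end{lemma}

\begin{proof}
Let $T(x)=x-Pr(x)=(I-PA)x+P|x|+Pb$. Since $\||x|-|z|\|\le\|x-z\|$,
\[
\|T(x)-T(z)\|\le q\,\|x-z\|\qquad\text{for all }x,z\in\mathbb{R}^n.
\]
If $PAv=0$, then $\|v\|=\|(I-PA)v\|\le q\|v\|$, so $v=0$. Hence $P$ is nonsingular, and the fixed points of $T$ are exactly the solutions of \eqref{eq:ave}.

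The steps $\|x^{(k+1)}-x^{(k)}\|\le q^k\|x^{(1)}-x^{(0)}\|$ are summable, so $x^{(k)}$ has a limit $x^*$, and $T(x^*)=x^*$ by continuity. Every fixed point $z$ satisfies $\|x^{(k)}-z\|\le q^k\|x^{(0)}-z\|$, which gives both $z=x^*$ and the stated bound.
\end{proof}

\section{Convergence analysis of Algorithm~\ref{alg:1} and Algorithm~\ref{alg:2}}\label{sec:conv}

The predictor, which the two algorithms share, can be written as
\begin{equation}\label{eq:key}
x^{(k)}-y^{(k+1)}=A^{-1}r(x^{(k)}).
\end{equation}
We first use this to prove the main theorem of \cite{lilc2024}, with fewer hypotheses.

\begin{theorem}\label{thm:1}
Let $A=N_A-M_A$ be nonsingular, and let $\lambda>0$ and $E\in\mathbb{R}^{n\times n}$ satisfy $g_1<1$. Then, for every $b\in\mathbb{R}^n$, AVE~\eqref{eq:ave} has exactly one solution $x^*$. For every $x^{(0)}$, the iterates of Algorithm~\ref{alg:1} satisfy
\begin{equation}\label{eq:rate}
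\|x^{(k)}-x^*\|\le g_1^k\,\|x^{(0)}-x^*\|,\qquad
\|y^{(k+1)}-x^*\|\le\|A^{-1}\|\,\|x^{(k)}-x^*\|.
\end{equation}
In particular, $(x^{(k)},y^{(k)})\to(x^*,y^*)$, where $y^*=A^{-1}(|x^*|+b)=x^*$.
\end{theorem}

\begin{proof}
Since $|x^{(k)}|+b=(N_A-M_A)y^{(k+1)}$, the square bracket in \eqref{eq:alg1} equals $N_A(x^{(k)}-y^{(k+1)})$. By \eqref{eq:key}, the corrector is therefore \eqref{eq:P} with $P$ equal to
\[
P_1=\lambda EN_AA^{-1}=\lambda E+\lambda EM_AA^{-1}.
\]
The first expression gives $I-P_1A=I-\lambda EN_A$, and the second gives $\|P_1\|\le\lambda\|E\|+\lambda\|EM_A\|\,\|A^{-1}\|$. Thus $q(P_1)\le g_1<1$, and Lemma~\ref{lem} yields the unique solution and the first bound. The second follows from $y^{(k+1)}-x^*=A^{-1}(|x^{(k)}|-|x^*|)$.
\end{proof}

For Algorithm~\ref{alg:2}, only the matrix $P$ changes.

\begin{theorem}\label{thm:2}
Let $A$ and $D_A$ be nonsingular, and let $\lambda>0$ and $E\in\mathbb{R}^{n\times n}$ satisfy $g_2<1$. Then all conclusions of Theorem~\ref{thm:1} hold for Algorithm~\ref{alg:2}, with $g_2$ in place of $g_1$.
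\end{theorem}

\begin{proof}
By \eqref{eq:key}, the corrector in \eqref{eq:alg2} is \eqref{eq:P} with $P$ equal to
\[
P_2=\lambda E+D_A^{-1}M_AA^{-1}.
\]
Here $I-P_2A=I-\lambda EA-D_A^{-1}M_A$ and $\|P_2\|\le\lambda\|E\|+\|D_A^{-1}M_A\|\,\|A^{-1}\|$. Thus $q(P_2)\le g_2<1$ and Lemma~\ref{lem} applies. Again $y^{(k+1)}-x^*=A^{-1}(|x^{(k)}|-|x^*|)$ gives the second bound.
\end{proof}

\begin{remark}\label{rem}
Theorems~\ref{thm:1} and~\ref{thm:2} contain \cite[Theorems 3.1 and 3.2]{lilc2024}. They do not require $E$ to be positive or diagonal, and they do not assume that $N_A$ or $D_A^{-1}M_A+\lambda EA$ is nonsingular. The proofs also show that $g_i$ may be replaced throughout by $q(P_i)$, which is never larger and can be smaller (Example~\ref{exam}).
\end{remark}

\section{The optimal iteration parameters for the contraction bound}\label{sec:opt}

The parameters affect the iterates only through $P_1$ or $P_2$, so it is natural to minimize $q(P)$ over all matrices $P$. Optimality here refers to this bound, not to the iteration count on a particular problem. The following result is a norm analogue of the optimality of the midpoint inverse as a preconditioner in interval analysis \cite{neum1990}.

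\begin{theorem}\label{thm:opt}
Let $A$ be nonsingular and $\nu=\|A^{-1}\|$. There is a matrix $P$ with $q(P)<1$ if and only if $\nu<1$. In that case the minimum of $q$ is $\nu$, and it is attained only at $P=A^{-1}$, for which \eqref{eq:P} is the Picard iteration.
\end{theorem}

\begin{proof}
Let $\delta=\|I-PA\|$. From $A^{-1}=(I-PA)A^{-1}+P$ we get $\|P\|\ge(1-\delta)\nu$, and so
\[
q(P)\ge\nu+(1-\nu)\delta=1-(1-\nu)(1-\delta).
\]
If $q(P)<1$, then $\delta<1$, and the last expression forces $\nu<1$. Conversely, let $\nu<1$. Then $q(A^{-1})=\nu$, while any other $P$ has $\delta>0$ and hence $q(P)>\nu$.
\end{proof}

Consequently, $g_i<1$ implies $\|A^{-1}\|\le g_i<1$ for $i=1,2$. As criteria for unique solvability, both conditions are therefore special cases of the criterion in \cite{mame2006}.

In \cite[Section 4]{lilc2024}, the value $\lambda=1$ is found to be optimal for $g_1$ when $E=N_A^{-1}$, and for $g_2$ when $E=D_A^{-1}$ and $U_A=0$, under the respective convergence conditions. The first choice gives $P_1=A^{-1}$. The second gives $P_2=D_A^{-1}N_AA^{-1}=A^{-1}$, because $N_A=D_A$. In both cases the optimized scheme is exactly the Picard iteration.

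\begin{example}\label{exam}
Take
\[
A=\begin{bmatrix}6&0\\-16&6\end{bmatrix},\qquad\lambda=1,\qquad E=\tfrac16I.
\]
Then $N_A=D_A=6I$, $\|M_A\|=16$ and $P_1=P_2=A^{-1}$. The singular values of $A$ are $18$ and $2$, so
\[
g_1=g_2=\tfrac16+0+\tfrac12\cdot\tfrac{16}{6}=\tfrac32,\qquad q(P_1)=q(P_2)=\tfrac12.
\]
The conditions of \cite{lilc2024} fail for these parameters, but by Remark~\ref{rem} both algorithms converge from every starting point.
\end{example}

\section{Conclusions}\label{sec:concl}

Both predictor-corrector schemes of Ali and Pan are residual iterations with a constant matrix $P$. Written in this way, the two convergence theorems of Liu, Luo and Chen follow from the triangle inequality and a single contraction estimate. This estimate can succeed only when $\|A^{-1}\|<1$, so an analysis outside that range would need another norm or another argument.

\end{document}
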